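\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\diag}{diag}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\cB}{\mathcal B}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\eps}{\varepsilon}

\title{Least Squares at Initialization:\\ Untrained Shaped Attention Computes the Hat Matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
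Signal propagation theory describes a random network by the covariance of its representations, which usually degenerates at large depth. We show that for the shaped attention of Noci et al., this covariance instead solves a regression problem. Let all weights be independent Gaussians, and let the skip connection be weak. In the proportional depth-and-width limit, the mean normalized covariance converges to the normalized least-squares hat matrix of the context as the temperature decreases, with an explicit error bound. This holds for linear and tanh attention on every context, and for Softmax attention on long contexts without skewness, including Gaussian regression prompts. The cause is a Dyson Brownian motion that attention induces on the inverse covariance. If each layer is multiplied by a factor $1+O(1/\text{width})$, the effect persists at unbounded depth-to-width ratio. We find the exact exponential rate of every eigenvalue, and the sharp threshold above which the covariance has a full-rank stationary law. Finally, for linear attention with a scalar normalization, the result is exact at fixed finite width: averaged over its layers, a single untrained network returns the ordinary least squares prediction almost surely in the limit of large depth.
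\end{abstract}

\section{Introduction}

Transformers can solve regression problems that are presented to them in a prompt. On linear tasks their predictions come close to least squares \cite{garg,akyurek}, and deep models cope with ill-conditioned data in the way that second-order methods do \cite{fu}. Existing explanations place this ability in the weights, which are either constructed by hand or found by training \cite{oswald,zhang,vlad}.

Before training, deep attention is best known for destroying information. Token representations align as depth grows, which is called rank collapse \cite{dong,noci22}. Noci et al.\ \cite{shaped} addressed this with \emph{shaped attention}, in which the attention matrix is a small random perturbation of the identity. They proved that when depth $d$ and width $n$ grow proportionally, the token covariance converges locally to a stochastic differential equation (SDE). Its diffusion coefficient contains a term, denoted $\mathcal A$ there, that has no counterpart in fully connected networks. Their theorem leaves open what this term does, and whether a shaped Transformer can keep its rank as $d/n\to\infty$.

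We answer both questions, and the answers connect the two subjects. The term $\mathcal A$ \emph{whitens the context}. If the rows of $Z$ are the input tokens, it drives the covariance, on average and up to scale, from the Gram matrix $ZZ^\top$ to the hat matrix
\[
\Pi=Z(Z^\top Z)^{-1}Z^\top .
\]
Thus a stack of independent Gaussian layers inverts the second moment matrix of whatever prompt it receives. The same effect can overcome the loss of rank caused by multiplying Gaussian matrices.

Our contributions are the following.
\begin{enumerate}[leftmargin=2em,itemsep=0em]
\item We show that attention acts on the inverse covariance as a Dyson Brownian motion, whose noise is additive and does not depend on the data (Theorem~\ref{thm:dyson}).
\item We bound the distance between the mean normalized covariance and the normalized hat matrix, with no hidden constants (Theorem~\ref{thm:hat}). On long Gaussian prompts this applies to the attention model of \cite{shaped} without modification.
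\item We determine how many directions survive at unbounded depth-to-width ratio, and prove exponential convergence to a full-rank stationary law above a sharp threshold (Theorem~\ref{thm:depth}). We also obtain a full Transformer, with Gaussian weights and no normalization, whose limiting covariance never degenerates (Corollary~\ref{cor:full}).
\item We prove an exact version at fixed finite width (Theorem~\ref{thm:finite}), and deduce that these networks perform in-context least squares with no trained parameter, not even a readout (Corollary~\ref{cor:ols}).
\end{enumerate}
Section~\ref{sec:background} gives the setup and earlier work. Section~\ref{sec:warm} exposes the Dyson structure, Section~\ref{sec:main} states the main results, and Section~\ref{sec:discussion} discusses their scope. All proofs are in the Appendix.

\section{Background}\label{sec:background}

\paragraph{Setup.}
A \emph{context} is a list of vectors $z_1,\dots,z_m$ that span $\R^k$, where $k\ge2$. They form the rows of $Z$, and we put $\Sigma=Z^\top Z/m$. We also allow finitely many \emph{probes} $z\in\R^k$, which attend to the context but are not attended to. Every token is embedded in $\R^n$ by $\sqrt n$ times a fixed linear isometry, giving the rows of $X_0$. The network is
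\begin{equation}\label{eq:model}
X_{\ell+1}=\sqrt{1+g/n}\,\Big(\lambda X_\ell+\gamma A_\ell X_\ell\tfrac1{\sqrt n}W^V_\ell\Big),
\qquad Y_\ell=\tfrac1nX_\ell W^Q_\ell W_\ell^{K,\top}X_\ell^\top .
\end{equation}
Here $\lambda^2+\gamma^2=1$ and $\gamma>0$. The matrices $W^V_\ell\in\R^{n\times n}$ and $W^Q_\ell,W^K_\ell\in\R^{n\times n_q}$ have independent $\mathcal N(0,1)$ entries. We call the constant $g\ge0$ the \emph{gain}.

The attention matrix is $A_\ell=I+a_\ell$, where $a_\ell^{\alpha\nu}=0$ if $\nu$ is a probe. For a context index $\nu$ and temperature $\tau=\tau_0\sqrt{nn_q}$, we consider two choices:
\[
\text{\emph{Softmax:}}\quad a^{\alpha\nu}=\frac{e^{Y^{\alpha\nu}/\tau}}{\sum_{\nu'\le m}e^{Y^{\alpha\nu'}/\tau}}-\frac1m,
\qquad\qquad
\text{\emph{entrywise:}}\quad a^{\alpha\nu}=\frac1m\,\varphi(Y^{\alpha\nu}/\tau).
\]
We require $\varphi(0)=\varphi''(0)=0$, $\varphi'(0)=1$ and bounded $\varphi'''$. Examples are linear attention, $\varphi(y)=y$, and the centered sigmoid $\varphi=\tanh$. The attention model of \cite{shaped} is the Softmax model with $g=0$.

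The \emph{neural covariance} $V_\ell(z,z')$ is $n^{-1}$ times the inner product of the representations of $z$ and $z'$ at layer $\ell$. Without arguments, $V_\ell$ denotes the $m\times m$ matrix of the context. We use the constants
\[
\sigma^2=\gamma^2(2-\gamma^2),\qquad \eps=\gamma^2/\tau_0,\qquad \beta=\lambda^2/\gamma^2,\qquad \omega=1-\beta k .
\]
The condition $\omega>0$ means $\lambda^2<1/(k+1)$. It includes $\lambda=0$, where the identity inside $A_\ell$ is the only shortcut, as in the simplified blocks of \cite{he}. In that case $\sigma=\omega=1$ and $\beta=0$.

\paragraph{Covariance at Large Depth.}
In wide fully connected networks, correlations tend to a fixed point that does not depend on the data \cite{poole}. Products of Gaussian matrices have distinct Lyapunov exponents \cite{newman}, so deep linear networks lose rank once $d\gg n$. Covariance SDEs describe the range $d\asymp n$ \cite{li,shaped,mixit}. Recent work on random Transformers with tokens on a sphere studies clustering and synchronization \cite{fedorov,koubbi,agazzi}. In the sharp local criterion of Scardala et al.\ \cite{scardala}, the contribution of attention always favors collapse. The closest positive results concern batch normalization, which orthogonalizes a batch in deep random linear networks \cite{danesh,joudaki,meterez}. In our unnormalized results, random queries and keys play this role.

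\paragraph{In-Context Regression.}
With suitable weights, attention layers perform gradient descent and precondition the data, as in the GD$^{++}$ scheme \cite{oswald,vlad}. See \cite{tan,xu} for recent constructions. Transformers with frozen random layers can solve algorithmic tasks once their remaining parameters are trained \cite{zhong,mixit}. We know of no earlier result in which a network with independent, centered, untrained weights computes least squares.

\section{Warm-Up: a Dyson Brownian Motion Inside Shaped Attention}\label{sec:warm}

We first reduce the covariance SDE to an equation for $k\times k$ matrices. Let $G_t$ be a $k\times k$ matrix of independent standard Brownian motions. Let $B_t$ be an independent lower triangular matrix of independent Brownian motions, with variance $t$ below the diagonal and $t/2$ on it. Consider
\begin{equation}\label{eq:K}
\begin{gathered}
dK=K^{1/2}\,dN\,K^{1/2}+\big(g+(1+\beta)\tr K^2\big)K\,dt,\qquad K_0=\eps\Sigma,\\
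dN=\sigma(dB+dB^\top)+dG\,K+K\,dG^\top .
\end{gathered}
\end{equation}
The noise $B$ comes from the value weights. The noise $G$ comes from the queries and keys, and corresponds to the term $\mathcal A$ in \cite[Theorem 4.2]{shaped}.

\begin{prop}[Reduction]\label{prop:limit}
Let $\omega>0$. Then \eqref{eq:K} has a unique positive definite solution for all time. Put
\begin{equation}\label{eq:V}
V_t(z,z')=\eps^{-1}\,z^\top\Sigma^{-1/2}K_t\Sigma^{-1/2}z',
\end{equation}
and fix $T<\infty$.
\begin{enumerate}[label=(\roman*),itemsep=0em]
\item For entrywise attention and every context, $V_{\lfloor tn\rfloor}$ converges in law to \eqref{eq:V} as $n\to\infty$, in the Skorohod topology on $[0,T]$.
\item For Softmax attention, draw the context i.i.d.\ from a law with mean zero, vanishing third moments and a finite sixth moment. Let $\Sigma\succ0$ now denote its covariance. As $m\to\infty$, the local $n\to\infty$ limit of $V_{\lfloor tn\rfloor}$ survives to time $T$ with probability tending to one. It can be coupled with a copy of $K$, independent of the context, so that it differs from \eqref{eq:V} by $o_{\mathbb P}(1)(1+|z|)(1+|z'|)$, uniformly over tokens and $t\le T$.
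\end{enumerate}
\end{prop}

The data enter \eqref{eq:K} only through $K_0$, and the equation is invariant under $K\mapsto OKO^\top$ for orthogonal $O$. If $K_t$ forgets its initial orientation, then it averages to a multiple of $I$, and \eqref{eq:V} averages to a multiple of $z^\top\Sigma^{-1}z'$. The next result explains why it forgets.

\begin{thm}[Dyson representation]\label{thm:dyson}
Let $\omega>0$ and $D=\diag(\frac12,\frac32,\dots,k-\frac12)$. Let $M_0=K_0^{1/2}$, $\Psi_0=I$ and
\begin{equation}\label{eq:M}
dM=M(dG\,S+d\Xi),\qquad d\Psi=\Psi\,d\Xi,\qquad
d\Xi=\sigma\,dB+\tfrac12\big((g+\beta\tr S^2)I-\sigma^2D\big)dt,
\end{equation}
where $S=M^\top M$. Then $MM^\top$ has the law of $K$, and $H=S^{-1}$ satisfies
\begin{equation}\label{eq:dyson}
d(\Psi H\Psi^\top)=\Psi\,dR\,\Psi^\top,\qquad
dR=-(dG+dG^\top)+\big(2H^{-1}+\tr(H^{-1})I\big)dt .
\end{equation}
\end{thm}

Up to a scalar, $\Psi$ is the flow of a deep linear network. The remaining motion $dH=dR$ is a symmetric matrix Brownian motion \cite{dyson}, with a drift that repels it from the singular matrices. Its noise does not depend on $H$. When $H_0$ is small, this noise soon overwhelms it, however ill-conditioned $H_0$ was.

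\section{The Neural Covariance and the Hat Matrix}\label{sec:main}

\subsection{Main Result -- Convergence to the Hat Matrix}

\begin{thm}\label{thm:hat}
Let $\omega>0$ and let $V_t$ be given by \eqref{eq:V}. For every context, every $g\ge0$ and every $T>0$,
\[
\left\|\E\frac{V_T}{\tr V_T}-\frac{\Pi}{k}\right\|_F
=\left\|\E\frac{K_T}{\tr K_T}-\frac{I}{k}\right\|_F
\le\delta_T:=\left[\frac{\tau_0\tr\Sigma^{-1}}{\gamma^2k}\sqrt{\frac{2g+1/T}{\omega}}\;e^{(\sigma^2(k+1)-g)T}\right]^{\frac{\omega}{k+2}} .
\]
\end{thm}

The error can be made small in two ways. For any gain, including $g=0$, and any ratio $T=d/n$, it vanishes as $\tau_0\to0$. For $g>\sigma^2(k+1)$, it vanishes exponentially in $T$ at any temperature. The required $T$ is then logarithmic in $\tr\Sigma^{-1}$ and in the inverse accuracy.

Since $V/\tr V$ is bounded, Proposition~\ref{prop:limit} transfers the estimate to networks. For entrywise attention it holds as $n\to\infty$. For Softmax attention it holds conditionally on the context, up to $o_{\mathbb P}(1)$, as $n\to\infty$ and then $m\to\infty$. This covers the standard regression prompts $z=(x,w^\top x+\text{noise})$ with centered Gaussian covariates and noise.

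\subsection{The Surviving Rank at Unbounded Depth}

Let $\kappa_1(t)\ge\dots\ge\kappa_k(t)$ be the eigenvalues of $K_t$. They are the nonzero eigenvalues of $\eps V_t/m$. For $\omega>0$, let $g_*$ be the unique solution of the first equation below, and define the critical gain $g_c$ by the second:
\[
g_*=g+\beta\sum_{j=1}^k(g_*-\sigma^2j)_+,\qquad\qquad
g_c=\sigma^2k\Big(1-\frac{\beta(k-1)}2\Big).
\]
Then $g_*-\sigma^2k$ has the same sign as $g-g_c$.

\begin{thm}\label{thm:depth}
Let $\omega>0$.
\begin{enumerate}[label=(\alph*),itemsep=0em]
\item Almost surely, for $j=1,\dots,k$,
\[
\lim_{t\to\infty}\frac1t\log\kappa_j(t)=\min\{0,\;g_*-\sigma^2j\}.
\]
\item If $g>g_c$, then $K$ has a unique stationary law $\pi$ on the positive definite matrices. This law is invariant under orthogonal conjugation, and
\[
\|\mathrm{Law}(K_T)-\pi\|_{\mathrm{TV}}\le C\,(\tr K_0+\tr K_0^{-1})\,e^{-cT}.
\]
Moreover, almost surely,
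\[
\frac1T\int_0^TV_t(z,z')\,dt\longrightarrow\frac{\bar\kappa}{\eps}\,z^\top\Sigma^{-1}z' .
\]
The law $\pi$ and the constants $C,c,\bar\kappa\in(0,\infty)$ depend only on $k,\gamma,g$.
\end{enumerate}
\end{thm}

For $\lambda=0$, a deep linear network has exponents $g-j$. They are distinct, so it collapses to rank one at every gain. Attention replaces each positive exponent by zero and leaves the others unchanged. Each unit of gain therefore saves one more direction. For $g=0$ the exponents remain $-\sigma^2j$, so without a gain the covariance does eventually collapse.

Stability survives the addition of feedforward layers. Let $k=m$, and follow each entrywise attention layer by the shaped ReLU block of \cite{shaped}, with slopes $1+c_\pm/\sqrt n$ and residual strength $\gamma_f$. As in \cite[Theorem 3.2 and Corollary 4.3]{shaped}, the coefficients of the two layers add. Thus $K=\eps V/m$ solves \eqref{eq:K} with $\sigma^2$ replaced by $\sigma^2+2\gamma_f^2$ and with the extra drift
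\begin{equation}\label{eq:mlp}
\mu\big(2\,\E[\xi_+\xi_+^\top]-K\big),\qquad \xi\sim\mathcal N(0,K),\quad \mu=\gamma_f^2(c_+-c_-)^2/2 ,
\end{equation}
where $\xi_+$ is the entrywise positive part.

\begin{cor}[Full Transformer]\label{cor:full}
If $\omega>0$ and $g>(\sigma^2+2\gamma_f^2)(m+1)+\mu$, this SDE has a global solution. Its law converges exponentially fast in total variation to a unique stationary law on the positive definite matrices.
\end{cor}

\subsection{On Finite Width}

We now fix $n$ and let only the depth grow. The \emph{normalized} network is \eqref{eq:model} with $\varphi(y)=y$, where at the input and after each layer all tokens are multiplied by one scalar so that $\tr V_\ell=m$. There is no restriction on the skip connection here, and the gain plays no role. We write $\cond$ for the condition number.

\begin{thm}\label{thm:finite}
Let $\gamma\in(0,1]$ and
\[
\tau_0^2<\frac{2\gamma^2}{(2-\gamma^2)\,k^2(k+1)} .
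\]
There is $n_0=n_0(k,\gamma,\tau_0)$ such that the following holds for all $n\ge n_0$, all $n_q\ge1$ and all contexts of any length. The normalized network satisfies \eqref{eq:V} exactly, for a Markov chain $K_\ell$ of positive definite matrices with trace $\eps$. This chain has a unique stationary law $\pi_n$, which is invariant under orthogonal conjugation, and
\[
\|\mathrm{Law}(K_\ell)-\pi_n\|_{\mathrm{TV}}\le C\cond(\Sigma)\,e^{-c\ell}.
\]
Here $\pi_n$ and $C,c>0$ do not depend on the context. Almost surely, as $d\to\infty$,
\[
\frac1d\sum_{\ell=1}^dV_\ell(z,z')\longrightarrow\frac1k\,z^\top\Sigma^{-1}z',
\qquad\text{and in particular}\qquad
\frac1d\sum_{\ell=1}^dV_\ell\longrightarrow\frac mk\,\Pi .
\]
\end{thm}

The limit has no finite-width bias. If the context is replaced by a centered Gaussian measure, Softmax attention coincides with linear attention by exponential tilting (see \cite{castin}), so the theorem applies to it as well.

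\subsection{Regression Without Training}

Write tokens as $z=(x,y)\in\R^{k-1}\times\R$, and let $\Sigma_x$ be the $x$-block of $\Sigma$. Let $y_{\mathrm{LS}}(x)$ be the least squares prediction from the context, and let $\varrho^2>0$ be the mean squared residual. Given a kernel $\bar V$, predict the label whose token comes out shortest:
\[
\hat y(x)=\operatorname*{arg\,min}_y\bar V\big((x,y),(x,y)\big)=-\frac{\bar V\big((x,0),(0,1)\big)}{\bar V\big((0,1),(0,1)\big)} .
\]
This rule uses two probes and has no parameters. Put $r(x)=\varrho\,(x^\top\Sigma_x^{-1}x)^{1/2}$.

\begin{cor}\label{cor:ols}
\leavevmode
\begin{enumerate}[label=(\roman*),itemsep=0em]
\item \emph{Ensemble.} In Theorem~\ref{thm:hat}, take $\bar V=\E[V_T(\cdot,\cdot)/\tr V_T]$. If $k\delta_T\le\frac12$, then $|\hat y(x)-y_{\mathrm{LS}}(x)|\le2k\delta_T\,r(x)$.
\item \emph{One network, all layers.} In Theorem~\ref{thm:depth}(b) or Theorem~\ref{thm:finite}, take $\bar V$ to be the average over depth. Then $\hat y(x)\to y_{\mathrm{LS}}(x)$ almost surely.
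\item \emph{One network, last layer.} In the same two settings, take $\bar V$ to be the covariance of the last layer. Then $\hat y(x)$ converges in law to $y_{\mathrm{LS}}(x)+r(x)\chi$, where $\chi$ is symmetric and its law does not depend on the data.
\end{enumerate}
\end{cor}

\section{Discussion}\label{sec:discussion}

\paragraph{Why Shaping Matters.}
The noise $G$ is the cross term in $AVA^\top$ between the identity and the first-order part of the attention. It is present because both are multiplied by the same value matrix. If it is deleted from \eqref{eq:K}, then $K/\tr K$ evolves exactly as in a deep linear network. The identity was placed inside the attention matrix to obtain a limit, and it turns out to determine what that limit computes.

\paragraph{Scope.}
For Softmax we need long contexts without skewness, because its second-order Taylor term couples to the third moments of the tokens. The weak skip condition is essentially necessary without normalization (Remark~\ref{rem:sharp}). The exponent in Theorem~\ref{thm:hat} and the temperature bound in Theorem~\ref{thm:finite} are not optimized. A single layer is isotropic only in law, which is why exact least squares requires an average. We do not treat causal masks.

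\paragraph{Gradients and Training.}
Our results concern the forward pass and do not bound gradients. They show that the matrix inverse needed for in-context regression is available before training begins. Whether training makes use of it remains open.

\appendix

\section{Preliminaries: Tools and Generator Identities}\label{app:prelim}

The letters $C,c$ denote positive constants that may change from line to line. We apply It\^o's formula to nonnegative functions with the usual localization and Fatou's lemma. A function is \emph{proper} if its sublevel sets are compact in the cone of positive definite matrices. We use three standard results.

\paragraph{Diffusion Approximation \cite[Chapter 11 and Theorem 5.2.3]{sv}.}
Suppose that $n$ times the mean and covariance of the increments of a Markov chain converge locally uniformly to continuous coefficients, and that the third absolute moments are locally uniformly $o(1/n)$. Then the chain at time $\lfloor tn\rfloor$, stopped on leaving a compact set, is tight, and its limit points solve the stopped martingale problem. If the coefficients are smooth on an open set and the covariance is positive semidefinite there, the solution is unique until it leaves that set.

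\paragraph{Harris' Theorem \cite{hm}.}
Let a Markov kernel satisfy $\mathsf P\cW\le\rho\cW+C$ with $\rho<1$ and $\cW\ge0$. Suppose that on each sublevel set of $\cW$, the measures $\mathsf P(x,\cdot)$ dominate a common nonzero measure. Then there is a unique stationary law $\pi$, and
\[
\|\mathsf P^\ell(x,\cdot)-\pi\|_{\mathrm{TV}}\le C(1+\cW(x))e^{-c\ell}.
\]
Together with Birkhoff's theorem, this gives almost sure convergence of time averages of $\pi$-integrable functions from every starting point. A smooth elliptic diffusion on the cone has a positive continuous transition density. The theorem therefore applies to its time-one kernel if its generator satisfies $\cL\cW\le C-c\cW$ for a proper $\cW$.

\paragraph{Carbery--Wright Inequality \cite{cw}.}
A nonzero polynomial $f$ of degree at most $j$ in Gaussian variables satisfies $\mathbb P(|f|\le t\|f\|_{L^2})\le Cj\,t^{1/j}$, with $C$ universal.

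\medskip
Let $\cL$ be the generator of \eqref{eq:K}. It has smooth coefficients on the cone, and it is elliptic since $\sigma>0$. Let $\Gamma(f)$ be the rate of quadratic variation of $f(K_t)$, so that
\begin{equation}\label{eq:exp}
\cL e^{pf}=pe^{pf}\big(\cL f+\tfrac p2\Gamma(f)\big).
\end{equation}
A subscript $[j]$ denotes the leading $j\times j$ block of a matrix.

\begin{lemma}\label{lem:gen}
For any $\beta\ge0$,
\begin{align}
\cL\tr K^{-1}&=\big(\sigma^2(k+1)-g-\beta\tr K^2\big)\tr K^{-1}+(k+2)\tr K,\label{eq:g1}\\
\cL\log\det K_{[j]}&\ge\sum_{i\le j}\big(g-\sigma^2i+\beta\tr K^2\big)-\tr K^2,\quad\text{with equality for }j=k,\label{eq:g2}\\
\cL\log(K^{-1})_{ii}&=\sigma^2k-g-\beta\tr K^2+kK_{ii}/(K^{-1})_{ii},\label{eq:g3}\\
\cL\log\det(I+K)&\le gk+(k+2)\tr K-\omega\tr K^2.\label{eq:g4}
\end{align}
Each of these logarithms has $\Gamma\le2\sigma^2k+4\tr K^2$.
\end{lemma}

\begin{proof}
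For a fixed matrix $E$, we have $dG\,E\,dG=E^\top dt$ and $dG\,E\,dG^\top=\tr(E)I\,dt$. Hence, for symmetric $P$, $dN\,P\,dN=\mathcal Q(P)\,dt$ with
\[
\mathcal Q(P)=\sigma^2\big(P+\tr(P)I\big)+PK^2+K^2P+\tr(PK^2)I+\tr(P)K^2 .
\]
Put $a=g+(1+\beta)\tr K^2$. Then $\cL\tr K^{-1}=-a\tr K^{-1}+\tr(K^{-1}\mathcal Q(I))$, which is \eqref{eq:g1}.

If $f$ is the logarithm of a principal minor of $K$, let $P$ be the orthogonal projection onto the span of the corresponding columns of $K^{1/2}$. If $f=\log\det(I+K)$, let $P=K(I+K)^{-1}$. In both cases
\[
df=\tr(P\,dN)+\big(a\tr P-\tfrac12\tr(P\mathcal Q(P))\big)dt,\qquad \Gamma(f)=2\sigma^2\tr P^2+4\tr(P^2K^2).
\]
For a minor of size $j$ the drift is $aj-\sigma^2j(j+1)/2-(j+1)\tr(PK^2)$. Since $\tr(PK^2)\le\tr K^2$, with equality for $j=k$, this gives \eqref{eq:g2}.

For the minor that omits index $i$, we have $P=I-vv^\top$, where $v$ is the unit vector along $K^{-1/2}e_i$. Here $v^\top K^2v=K_{ii}/(K^{-1})_{ii}$. Subtracting the equation for $\log\det K$ gives \eqref{eq:g3}, with martingale part $-v^\top dN\,v$.

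For $P=K(I+K)^{-1}$ the drift is at most
\[
gk+\beta k\tr K^2+\tr(P)\tr\big((I-P)K^2\big)-\tr(P^2K^2).
\]
The inequalities $(I-P)K^2\preceq K$ and $P^2K^2\succeq K^2-2K$ give \eqref{eq:g4}.
\end{proof}

\begin{lemma}\label{lem:U}
Let $\omega>0$. For every sufficiently small $q>0$, the function $\cU=\det(I+K)^q$ satisfies
\begin{equation}\label{eq:U}
\cL\cU\le(C-c\tr K^2)\,\cU\qquad\text{and}\qquad \cL\cU\le C-c(1+\tr K^2)\,\cU .
\end{equation}
The solution of \eqref{eq:K} exists and is positive definite for all time.
\end{lemma}

\begin{proof}
The first inequality follows from \eqref{eq:exp} and \eqref{eq:g4} when $q\le\omega/4$. The second follows because $\cU$ is bounded where $\tr K^2$ is. By \eqref{eq:g1}, the proper function $\cW=\tr K^{-1}+\cU$ satisfies $\cL\cW\le C\cW$. So the unique local solution has infinite lifetime.
\end{proof}

\begin{rem}\label{rem:sharp}
Suppose $\omega<0$, and take $0<q<\min(|\omega|/2,2/k)$. Using \eqref{eq:exp}, \eqref{eq:g2} and $\tr K^2\ge k(\det K)^{2/k}$, we get $\cL(\det K)^{-q}\le-1$ on $\{\det K\ge b\}$ for large $b$. Start from $\det K_0>b$. By optional stopping, the process either reaches $\{\det K=b\}$ or ceases to exist in finite time, and the first event has probability at most $(b/\det K_0)^q<1$. So global existence fails.
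\end{rem}

\section{The Reduced SDE}

\begin{proof}[Proof of Theorem~\ref{thm:dyson}]
We have $dB\,dB^\top=D\,dt$ and $dG\,S^2dG^\top=\tr(S^2)I\,dt$. Therefore
\[
d(MM^\top)=M\big(\sigma(dB+dB^\top)+dG\,S+S\,dG^\top\big)M^\top+\big(g+(1+\beta)\tr S^2\big)MM^\top dt .
\]
Write $M=(MM^\top)^{1/2}O$ with $O$ orthogonal, so that $OSO^\top=MM^\top$. The covariances of $dG$ and of $dB+dB^\top$ are invariant under conjugation by $O$. Hence $MM^\top$ has generator $\cL$, and by Lemma~\ref{lem:U} the matrix $M$ exists and is invertible for all time.

Since $G$ and $B$ are independent, It\^o's formula gives $d(M\Psi^{-1})=M\,dG\,S\,\Psi^{-1}$. Inverting, and using $dG\,S\,dG\,S=S^2dt$, we get
\[
d(\Psi M^{-1})=\Psi(-dG\,S+S^2dt)M^{-1}.
\]
Now apply the product rule to $\Psi H\Psi^\top=(\Psi M^{-1})(\Psi M^{-1})^\top$. As $SH=I$, the first-order terms give $-(dG+dG^\top)+2S\,dt$. The covariation gives $dG\,S\,dG^\top=\tr(S)I\,dt$. This is \eqref{eq:dyson}.
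\end{proof}

For the next lemma, let $\widehat V_\ell$ be $\eps$ times the covariance matrix of all tokens, probes included. Let $\sZ$ be a matrix with one row $\zeta_\alpha$ per token. For Softmax attention, let $\tilde\zeta_\nu$ be $\zeta_\nu$ minus the context mean, and put
\[
S=\frac1m\sum_{\nu\le m}\tilde\zeta_\nu^\top\tilde\zeta_\nu,\qquad w=\frac1m\sum_{\nu\le m}|\tilde\zeta_\nu|^2\tilde\zeta_\nu .
\]
For entrywise attention, put $S=m^{-1}\sum_{\nu\le m}\zeta_\nu^\top\zeta_\nu$ and $w=0$. The lemma is a factored form of \cite[Theorem 4.2]{shaped}. We prove it because our covariance matrices may be singular.

\begin{lemma}\label{lem:factor}
Let the row vectors $\zeta_\alpha\in\R^k$ solve
\begin{equation}\label{eq:zeta}
d\zeta_\alpha=\zeta_\alpha(dG\,S+d\Xi)+\tfrac{1+\beta}2|\zeta_\alpha|^2w\,dt,\qquad\zeta_\alpha(0)=\sqrt\eps\,z_\alpha^\top,
\end{equation}
with $\Xi$ defined from $S$ as in \eqref{eq:M}. Then $\widehat V_{\lfloor tn\rfloor}$ converges in law to $\sZ_t\sZ_t^\top$ locally, that is, while the norm stays bounded and the $k$-th eigenvalue stays bounded away from zero.
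\end{lemma}

\begin{proof}
Write $X_\ell=\sqrt{n/\eps}\,\sZ Q$, where $Q$ has orthonormal rows and $\sZ$ has as many columns as the rank of $X_\ell$. Then
\[
Y/\tau=\gamma^{-2}n^{-1/2}\,\sZ G_n\sZ^\top,\qquad G_n=(QW^Q)(QW^K)^\top/\sqrt{n_q}.
\]
The entries of $G_n$ are centered and uncorrelated, with variance one and moments bounded uniformly in $n_q$. Taylor's theorem gives
\[
A\sZ=\sZ+\gamma^{-2}n^{-1/2}\,\sZ G_nS+n^{-1}E_2+O(n^{-3/2}),
\]
where row $\alpha$ of $\E E_2$ is $\frac12\gamma^{-4}|\zeta_\alpha|^2w$. The remainder is bounded in every $L^p$, locally uniformly in $\widehat V_\ell$. With $\Omega_1=QW^VQ^\top$ and $\Omega_2=QW^VW^{V,\top}Q^\top/n$,
\[
\frac{\widehat V_{\ell+1}}{1+g/n}=\lambda^2\sZ\sZ^\top+\frac{\lambda\gamma}{\sqrt n}\big(A\sZ\Omega_1\sZ^\top+\sZ\Omega_1^\top\sZ^\top A^\top\big)+\gamma^2A\sZ\Omega_2\sZ^\top A^\top .
\]
So $n$ times the mean increment of $\widehat V^{\alpha\alpha'}$ tends to
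\[
\big(g+(1+\beta)\tr S^2\big)\langle\zeta_\alpha,\zeta_{\alpha'}\rangle+\tfrac{1+\beta}2\big(|\zeta_\alpha|^2\langle w,\zeta_{\alpha'}\rangle+|\zeta_{\alpha'}|^2\langle w,\zeta_\alpha\rangle\big).
\]
Up to $O(1/n)$, the increment itself is
\[
n^{-1/2}\,\sZ\Big[\lambda\gamma(\Omega_1+\Omega_1^\top)+\gamma^2\sqrt n(\Omega_2-I)+(G_nS+SG_n^\top)\Big]\sZ^\top .
\]
The three terms in brackets are uncorrelated. Because $2\lambda^2\gamma^2+\gamma^4=\sigma^2$, the first two together have covariance $\sigma^2(\delta_{ii'}\delta_{jj'}+\delta_{ij'}\delta_{ji'})$, which is that of $\sigma(B_1+B_1^\top)$. The limiting drift and covariance are polynomials in $\widehat V$. Call the resulting generator $\widehat{\cL}$. By It\^o's formula, $\sZ_t\sZ_t^\top$ from \eqref{eq:zeta} solves its martingale problem, from any initial value of rank $k$.

It remains to prove uniqueness. Let $\mathcal R$ be the manifold of positive semidefinite matrices of rank $k$. Let $f\ge0$ be the elementary symmetric polynomial of degree $k+1$ in the eigenvalues of $\widehat V$. In the stopping region, $f$ is comparable to the distance to $\mathcal R$. The polynomial $\widehat{\cL}f$ vanishes on $\mathcal R$, since $f(\sZ_t\sZ_t^\top)=0$. Hence $\widehat{\cL}f\le Cf$ in that region, and Gr\"onwall's inequality shows that every limit point stays in $\mathcal R$. In local coordinates on $\mathcal R$ the coefficients are smooth, so the stopped solution is unique.
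\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
Global existence is Lemma~\ref{lem:U}. Put $u_\alpha=z_\alpha^\top\Sigma^{-1/2}$.

(i) Since $m^{-1}\sum_{\nu\le m}u_\nu^\top u_\nu=I$, the solution of \eqref{eq:zeta} is $\zeta_\alpha=u_\alpha M$, with $M$ from \eqref{eq:M}. Its lifetime is infinite, so local convergence gives convergence on $[0,T]$.

(ii) Let $M'$ solve the linear equation $dM'=M'(dG\,S+d\Xi)$ from $M_0$, with $S$ and $\Xi$ taken from \eqref{eq:zeta}. Write $\zeta_\alpha=y_\alpha M'$. Then $y_\alpha(0)=u_\alpha$ and
\[
\dot y_\alpha=\tfrac{1+\beta}2|y_\alpha M'|^2\,w\,M'^{-1}.
\]
Let $\mathcal T_t$ be the tensor of third central moments of $y_1,\dots,y_m$. The vector $wM'^{-1}$ is the contraction of $\mathcal T_t$ with $M'M'^\top$.

Fix $b$. Stop at time $T$, or when $\|M'\|+\|M'^{-1}\|$ reaches $b$, or when $|y_\alpha-u_\alpha|=1+|u_\alpha|$ for some $\alpha$, whichever comes first. Until then,
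\[
|\dot y_\alpha|\le C_b(1+|u_\alpha|)^2\|\mathcal T_t\|,\qquad
\|\dot{\mathcal T}_t\|\le C_b\Big(\frac1m\sum_{\nu\le m}(1+|u_\nu|)^4\Big)\|\mathcal T_t\| .
\]
By the moment assumptions, the average in parentheses is $O_{\mathbb P}(1)$, $\|\mathcal T_0\|=O_{\mathbb P}(m^{-1/2})$, and $\max_\alpha|u_\alpha|=O_{\mathbb P}(m^{1/6})$. Gr\"onwall's inequality gives $\sup_t\|\mathcal T_t\|=O_{\mathbb P}(m^{-1/2})$. Hence, uniformly in $\alpha$ and $t$,
\[
|y_\alpha-u_\alpha|\le O_{\mathbb P}(m^{-1/3})(1+|u_\alpha|).
\]
In particular, the third stopping condition occurs with vanishing probability, and $S=M'^\top(I+o_{\mathbb P}(1))M'$ uniformly in time.

So $M'$ solves the locally Lipschitz equation \eqref{eq:M} with coefficients perturbed by $o_{\mathbb P}(1)$. Stop also when the perturbation exceeds a small constant. Doob's and Gr\"onwall's inequalities then show that $M'-M\to0$ uniformly in probability up to the stopping time. Since $M$ has infinite lifetime, letting $b\to\infty$ finishes the proof.
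\end{proof}

\section{Convergence to the Hat Matrix}

Put $J_t=\int_0^t\kappa_k(s)\tr K_s\,ds$. We show that $K$ forgets its orientation at rate $dJ$, and then that $J_T$ is large. The first step is a form of the eigenvector moment flow of Bourgade and Yau \cite{by}, arranged so that eigenvalue collisions need not be considered.

\begin{lemma}\label{lem:kato}
For $\omega>0$, we have $\|\E[K_T/\tr K_T]-I/k\|_F\le\E e^{-J_T}$.
\end{lemma}

\begin{proof}
Let $F(t,K)=\E[K_t/\tr K_t-I/k\mid K_0=K]$. By parabolic regularity, $F$ is smooth for $t>0$. It is traceless, satisfies $\|F\|_F\le1$, and is equivariant: $F(t,OKO^\top)=OF(t,K)O^\top$. The process $F_s=F(T-s,K_s)$ is a bounded continuous martingale.

We bound from below the quadratic variation of $F_s$ in the directions orthogonal to $F_s$. By equivariance, take $K=\diag(\kappa_i)$, and first suppose that the eigenvalues are distinct. Then $F$ commutes with all diagonal sign matrices, so $F=\diag(f_i)$. Let $E_{ij}=e_ie_j^\top+e_je_i^\top$. Differentiating the equivariance relation along rotations of the $(i,j)$ plane shows that
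\[
\partial_{E_{ij}}F=\frac{f_i-f_j}{\kappa_i-\kappa_j}\,E_{ij}\qquad(i<j),
\]
which is orthogonal to $F$. At this point the increments $dK_{ij}$ with $i\le j$ are uncorrelated. For $i<j$ their variance rate is
\[
\kappa_i\kappa_j(\sigma^2+\kappa_i^2+\kappa_j^2)\ge\kappa_i\kappa_j(\kappa_i-\kappa_j)^2 .
\]
With $\bar f=\sum_i\kappa_if_i/\tr K$, the orthogonal quadratic variation therefore has rate at least
\[
2\sum_{i<j}\kappa_i\kappa_j(f_i-f_j)^2=2\tr K\sum_i\kappa_i(f_i-\bar f)^2\ge2\kappa_k\tr K\,\|F\|_F^2 .
\]
The last step uses $\sum_if_i=0$.

For $\eta>0$, put $\rho_s=(\|F_s\|_F^2+\eta^2)^{1/2}$. The Hessian of this convex function of $F_s$ equals $1/\rho_s$ in the directions orthogonal to $F_s$. So the drift of $\rho_s$ is at least
\[
\kappa_k\tr K\,\|F_s\|_F^2/\rho_s\ge\kappa_k\tr K\,(\rho_s-\eta).
\]
Both the drift and this lower bound are continuous in $K$, so the inequality also holds at repeated eigenvalues. Thus $(\rho_s-\eta)e^{-J_s}$ is a bounded submartingale. Compare $s=0$ with $s=T$ and let $\eta\to0$.
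\end{proof}

\begin{lemma}\label{lem:down}
For $0<q\le\omega/4$ and every $K_0$, we have $\E(\det K_T)^q\le\big((2g+1/T)/\omega\big)^{kq/2}$.
\end{lemma}

\begin{proof}
Let $f=(\det K)^q$. By \eqref{eq:exp}, \eqref{eq:g2} and $\tr K^2\ge k(\det K)^{2/k}$,
\[
\cL f\le qf\big(kg-\tfrac\omega2\tr K^2\big)\le qk\big(gf-\tfrac\omega2f^{1+2/(kq)}\big).
\]
So $y(t)=\E f(K_t)$ is locally bounded. By Jensen's inequality it satisfies $y'\le qk(gy-\frac\omega2y^{1+2/(kq)})$ in integrated form on every interval. In terms of $v=y^{2/(kq)}$, the corresponding equation is $v'=2gv-\omega v^2$. The function $(2g+1/t)/\omega$ is a supersolution that is infinite at $t=0$, and comparison gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hat}]
The matrix $U=Z\Sigma^{-1/2}/\sqrt m$ has orthonormal columns. We have $\Pi=UU^\top$ and $V_T/\tr V_T=U(K_T/\tr K_T)U^\top$, which proves the equality.

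Let $h_t=\tr K_t^{-1}$. Since $\kappa_kh\ge1$, equation \eqref{eq:g1} gives
\[
\cL h\le\big(\sigma^2(k+1)-g+(k+2)\kappa_k\tr K\big)h,
\qquad\text{so}\qquad
\E\big[h_Te^{-(k+2)J_T}\big]\le h_0\,e^{(\sigma^2(k+1)-g)T}.
\]
Put $p=\omega/(k+2)$ and $q=p/(k(1-p))$. Then $q\le\omega/(k(k+1))\le\omega/4$. Using $\omega\le1$, H\"older's inequality and $h^{-1}\le(\det K)^{1/k}/k$, we obtain
\[
\E e^{-J_T}\le\E\Big[\big(h_Te^{-(k+2)J_T}\big)^ph_T^{-p}\Big]
\le\Big(\frac{h_0}k\,e^{(\sigma^2(k+1)-g)T}\Big)^p\big(\E(\det K_T)^q\big)^{1-p}.
\]
Here $h_0=\tau_0\tr\Sigma^{-1}/\gamma^2$ and $kq(1-p)=p$. By Lemma~\ref{lem:down} the right side is at most $\delta_T$, and Lemma~\ref{lem:kato} completes the proof.
\end{proof}

\section{Unbounded Depth}

\begin{proof}[Proof of Theorem~\ref{thm:depth}(a)]
Realize $K=MM^\top$ as in Theorem~\ref{thm:dyson}, and put
\[
\theta_t=\int_0^t\tr K_s^2\,ds,\qquad b_j(t)=(g-\sigma^2j)t+\beta\theta_t .
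\]
All estimates below hold almost surely as $t\to\infty$.

\emph{Step 1: rough bounds.} By \eqref{eq:U}, $\sup_t\E\,\cU(K_t)<\infty$, and $\cU(K_t)e^{c\theta_t-Ct}$ is a nonnegative supermartingale. Its paths are bounded and $\cU\ge1$, so $\theta_t=O(t)$. For integers $s\ge1$, the maximal inequality gives
\[
\mathbb P\Big(\sup_{t\in[s,s+1]}\cU(K_t)e^{c(\theta_t-\theta_s)}>s^2\Big)\le C/s^2 .
\]
By Borel--Cantelli, $\log\kappa_1(t)\le O(\log t)$ and $\theta_{t+1}-\theta_t=O(\log t)$.

\emph{Step 2: volumes.} The martingale part of $\log\det K_{[j]}$ has quadratic variation $O(t)$, so it is $o(t)$. For $j=k$, \eqref{eq:g2} gives
\begin{equation}\label{eq:vol}
\sum_{j=1}^k\log\kappa_j(t)=\sum_{j=1}^kb_j(t)-\theta_t+o(t).
\end{equation}
For general $j$, we have $\log\det K_{[j]}\le j\log\kappa_1\le o(t)$, so \eqref{eq:g2} gives $\theta_t\ge\sum_{i\le j}b_i(t)-o(t)$. Since $b_i$ decreases in $i$ and $\theta_t\ge0$, it follows that
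\begin{equation}\label{eq:lower}
\theta_t\ge\sum_{j=1}^kb_j(t)_+-o(t).
\end{equation}

\emph{Step 3: a lower bound on each eigenvalue.} We claim that
\begin{equation}\label{eq:each}
\log\kappa_j(t)\ge b_j(t)-\max_{s\le t}b_j(s)-o(t).
\end{equation}
Write $\Psi_t=e^{(gt+\beta\theta_t)/2}\Phi_t$, where $d\Phi=\Phi(\sigma\,dB-\frac12\sigma^2D\,dt)$. This process is lower triangular and has stationary independent multiplicative increments. Its block $\Phi_{[j]}$ is the same process in dimension $j$.

The matrix $\Phi_{[j]}\Phi_{[j]}^\top$ solves \eqref{eq:K} in dimension $j$ with only the $\sigma$ terms present. By the proof of \eqref{eq:g3}, each $\log|\Phi_{[j]}^{-1}e_i|^2$ is then a Brownian motion with drift $\sigma^2j$ and variance rate $2\sigma^2$. Put $\Psi_{s,t}=\Psi_t^{-1}\Psi_s$. Gaussian tail bounds and Borel--Cantelli give, uniformly over integers $s\le t$,
\begin{equation}\label{eq:flow}
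\log\|(\Psi_{s,t})_{[j]}\|^2\le b_j(s)-b_j(t)+O(t^{2/3}).
\end{equation}
Integrating \eqref{eq:dyson} over unit intervals yields
\[
H_t=\Psi_{0,t}H_0\Psi_{0,t}^\top+\sum_{s=0}^{\lfloor t\rfloor}\Psi_{s,t}\,I_s(t)\,\Psi_{s,t}^\top,
\qquad I_s(t)=\int_s^{t\wedge(s+1)}\Psi_{v,s}\,dR_v\,\Psi_{v,s}^\top .
\]
The variables $\sup_{v\in[s,s+1]}\|\Phi_s^{-1}\Phi_v\|$ are identically distributed and integrable. With Step 1, this shows that the adapted integrands $\Psi_{v,s}$ grow at most polynomially in $s$. The drift of $R$ over $[s,s+1]$ has total variation $O(1+\theta_{s+1}-\theta_s)$. The martingale part of $I_s$ has polynomially bounded quadratic variation, so it is polynomially bounded by the exponential martingale inequality and Borel--Cantelli. Hence $\sup_t\|I_s(t)\|$ grows at most polynomially in $s$.

Because $\Psi_{s,t}$ is lower triangular, the leading block of each summand involves only leading blocks. So \eqref{eq:flow} gives
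\[
\log\|(H_t)_{[j]}\|\le\max_{s\le t}b_j(s)-b_j(t)+o(t).
\]
The $j$-th smallest eigenvalue of $H_t$ is $1/\kappa_j(t)$, and by the min-max principle it is at most $\|(H_t)_{[j]}\|$. This proves \eqref{eq:each}.

\emph{Step 4: conclusion.} Let $\theta^-\le\theta^+$ be the lower and upper limits of $\theta_t/t$. The function
\[
\psi(v)=v-\sum_j(g-\sigma^2j+\beta v)_+
\]
is strictly increasing, with slope at least $\omega$. By \eqref{eq:lower}, $\psi(\theta^-)\ge0$. By \eqref{eq:vol} and \eqref{eq:each}, $\theta_t\le\sum_j\max_{s\le t}b_j(s)+o(t)$, so $\psi(\theta^+)\le0$. Therefore $\theta_t/t$ converges to the root $\theta_*$ of $\psi$, and $g+\beta\theta_*=g_*$.

Now \eqref{eq:each} gives $\liminf t^{-1}\log\kappa_j\ge\min\{0,g_*-\sigma^2j\}$ for each $j$. By \eqref{eq:vol}, $\sum_jt^{-1}\log\kappa_j$ converges to the sum of these lower bounds. Hence each term converges to its lower bound.
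\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:depth}(b)]
Put $h_i=(K^{-1})_{ii}$ and
\[
f_i=\log h_i-\frac\beta\omega\log\det K+\eta\log\det(I+K).
\]
The coefficient $\beta/\omega$ is chosen so that the $\tr K^2$ terms of \eqref{eq:g2} and \eqref{eq:g3} cancel. Lemma~\ref{lem:gen} gives
\[
\cL f_i\le-\frac{g-g_c}\omega+\frac{k\tr K}{h_i}+\eta\Big(C-\frac\omega2\tr K^2\Big),\qquad\Gamma(f_i)\le C(1+\tr K^2).
\]
Choose $\eta>0$ small, and then $p\in(0,1)$ small. By \eqref{eq:exp},
\[
\cL e^{pf_i}\le e^{pf_i}\big(-c(1+\tr K^2)+pk\tr K/h_i\big).
\]
Let $\cU=\det(I+K)^{p\eta}$ and $\cW_1=\sum_ie^{pf_i}=\cU\,(\det K)^{-p\beta/\omega}\sum_ih_i^p$. Since $1/h_i\le\tr K$, we have $\tr K\sum_ih_i^{p-1}\le k(\tr K)^{2-p}$. Therefore
\[
\cL\cW_1\le-c(1+\tr K^2)\cW_1+C\,\cW_1\frac{(\tr K)^{2-p}}{\sum_ih_i^p}.
\]
If $\tr K^{-1}$ exceeds a large constant, the second term is at most half the size of the first. Otherwise $\det K$ is bounded below, and the second term is at most $C\,\cU(\tr K)^{2-p}$. Because $2-p<2$, this is absorbed by \eqref{eq:U}. So $\cW=\cW_1+\cU$ satisfies
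\begin{equation}\label{eq:drift}
\cL\cW\le C-c(1+\tr K^2)\cW .
\end{equation}

The function $\cW$ is proper: a bound on $\cU$ bounds $K$, and a bound on $\cW_1$ then bounds every $h_i$. For small $p$ we also have $1\le\cW\le C(\tr K+\tr K^{-1})$. Harris' theorem gives $\pi$ and the total variation bound.

By uniqueness, $\pi$ inherits the orthogonal invariance of $\cL$. By \eqref{eq:drift}, the time averages of $\E\tr K_t^2$ are bounded, so $\tr K^2$ is $\pi$-integrable. Hence $\int K\,d\pi=\bar\kappa I$ with $0<\bar\kappa<\infty$. The ergodic theorem and \eqref{eq:V} give the last claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:full}]
The matrix $2\E[\xi_+\xi_+^\top]$ is positive semidefinite, has trace $\tr K$, and is smooth in $K$ on the cone. So \eqref{eq:mlp} adds at most $\mu\tr K^{-1}$ to \eqref{eq:g1} and at most $\mu\tr K$ to \eqref{eq:g4}. Thus \eqref{eq:U} still holds. By the assumption on $g$, the drift of $\tr K^{-1}$ is at most $-c\tr K^{-1}+(m+2)\tr K$. The proper function $\cW=\tr K^{-1}+\cU$ therefore has drift at most $C-c\cW$. This gives global existence, and Harris' theorem applies.
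\end{proof}

\section{Finite Width and Regression}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
\emph{The exact chain.} Suppose that each token $z$ is represented at layer $\ell$ by $\sqrt{n/\eps}\,z^\top\Sigma^{-1/2}K^{1/2}Q$, where $Q\in\R^{k\times n}$ has orthonormal rows and $\tr K=\eps$. This holds at the input, with $K_0=\eps\Sigma/\tr\Sigma$. Define $G_n$ as in Lemma~\ref{lem:factor}, and put
\[
E=I+\gamma^{-2}n^{-1/2}G_nK,\qquad \widetilde W=QW^V/\sqrt n,\qquad
\cB=(\lambda Q+\gamma E\widetilde W)(\lambda Q+\gamma E\widetilde W)^\top .
\]
Up to a scalar, the layer replaces $Q$ by $\lambda Q+\gamma E\widetilde W$. So the representation keeps its form, and $K_{\ell+1}$ is $K^{1/2}\cB K^{1/2}$ rescaled to trace $\eps$. The law of $\cB$ does not depend on $Q$, so we may take $Q=(I,0)$. The transition kernel $\mathsf P$ does not depend on the context and commutes with orthogonal conjugation.

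\emph{Moments.} All bounds in this step and the next are uniform in $K$, $n_q$ and large $n$. As in Lemma~\ref{lem:factor}, $\cB-I=O(n^{-1/2})$ in every $L^p$. Its mean is $n^{-1}(1+\beta)\tr(K^2)I$, and its covariance is $n^{-1}$ times the covariance rate of $N$, up to $O(n^{-3/2})$.

Next we bound $\cB^{-1}$. We have $\cB\succeq\gamma^2E\Omega E^\top$, where $\Omega$ is the $k\times k$ Wishart matrix formed from the last $n-k$ columns of $\widetilde W$. Here $\E\tr\Omega^{-1}$ is bounded, and $\|E^{-1}\|\le\|E\|^{k-1}/|\det E|$. By the Cauchy--Binet formula, every nonempty minor of $G_n$ has mean zero. So $\det E$ is a polynomial of degree at most $2k$ in Gaussian variables, with mean one. The Carbery--Wright inequality bounds its small negative moments. By H\"older's inequality, $\E\cond(\cB)^{p_0}\le C$ for some $p_0=p_0(k)>0$. In particular, $K_{\ell+1}$ is positive definite almost surely.

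\emph{Drift.} We use the scale-invariant function
\[
f(K)=\log\tr K^{-1}+\tfrac1k\log\det K ,
\]
which is, up to a constant, the isometry gap \cite{joudaki} of $K^{-1}$. It satisfies $\frac1k\log\cond K\le f\le\log(k\cond K)$. Use \eqref{eq:g1}, \eqref{eq:g2}, the concavity of the logarithm and $\tr K^2\ge\eps^2/k$. On $\{\tr K=\eps\}$ they give
\[
\cL f\le\frac{\sigma^2(k+1)}2-\frac{\eps^2}{k^2}+\frac{(k+2)\eps}{\tr K^{-1}},\qquad \Gamma(f)\le C .
\]
The hypothesis on $\tau_0$ says exactly that the first two terms have a negative sum. The one-step change of $f$ is
\[
\Delta=\log\frac{\tr(K^{-1}\cB^{-1})}{\tr K^{-1}}+\frac1k\log\det\cB .
\]
On $\{\|\cB-I\|\le\frac12\}$, its first three derivatives in $\cB$ are bounded uniformly in $K$. The complement has probability smaller than any power of $1/n$, and $|\Delta|\le\log\cond\cB$ everywhere. For $p\le p_0/2$, Taylor's theorem and the Cauchy--Schwarz inequality therefore give
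\[
\E e^{p\Delta}=1+\frac pn\Big(\cL f+\frac p2\Gamma(f)\Big)+O(n^{-3/2}).
\]
Fix $p\le1$ small, and then $n_0$ large. The right side is at most $1-c/n$ when $\tr K^{-1}$ is large, and at most $1+C/n$ always. Hence $\cW=e^{pf}$ satisfies $\mathsf P\cW\le(1-c/n)\cW+C/n$. It is proper on $\{\tr K=\eps\}$, and $\cW\le k\cond K$.

\emph{Minorization.} Condition on $G_n$, and restrict to the event that $\|G_n\|\le\gamma^2\sqrt n/(2\eps)$. This event has positive probability and implies $\|E-I\|\le\frac12$. The matrix $K^{1/2}\cB K^{1/2}$ is then noncentral Wishart, with nonsingular covariance. Its density is positive on the cone and jointly continuous in its argument and in $(K,E)$. So the laws of $K_{\ell+1}$ dominate a common nonzero measure as $K$ ranges over any compact set.

Harris' theorem now gives $\pi_n$ and the total variation bound. By uniqueness, $\pi_n$ is invariant under orthogonal conjugation, so its mean is $\eps I/k$. The ergodic theorem and \eqref{eq:V} complete the proof.
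\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ols}]
Block inversion gives
\[
z^\top\Sigma^{-1}z=x^\top\Sigma_x^{-1}x+\big(y-y_{\mathrm{LS}}(x)\big)^2/\varrho^2 .
\]
So the vectors $\Sigma^{-1/2}(x,y_{\mathrm{LS}}(x))$ and $\Sigma^{-1/2}(0,1)$ are orthogonal, and the ratio of their lengths is $r(x)$. The case $x=0$ is trivial. Otherwise, let $v_1,v_2$ be the unit vectors along them. Each kernel in the statement has the form $\bar V(z,z')=z^\top\Sigma^{-1/2}\bar K\Sigma^{-1/2}z'$, and therefore
\[
\hat y(x)-y_{\mathrm{LS}}(x)=-r(x)\,\frac{v_1^\top\bar Kv_2}{v_2^\top\bar Kv_2}.
\]
The ratio does not depend on the scale of $\bar K$. In (i) we may take $\|\bar K-I/k\|\le\delta_T$, so its absolute value is at most $\delta_T/(1/k-\delta_T)\le2k\delta_T$. In (ii), $\bar K$ tends almost surely to a positive multiple of $I$. In (iii), $\bar K$ converges in law to an orthogonally invariant matrix whose law does not depend on the data. The ratio then converges in law to $K_{12}/K_{22}$ under the stationary law, and reflecting the first coordinate shows that this variable is symmetric.
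\end{proof}

\end{document}
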